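# Minimax Signal Rates for Strong Consistency in the Balanced Stochastic Block Model with Equal-Sized Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced stochastic block model (BSBM) of Chen, Tang and Zhu builds structural balance into a signed network by placing its communities in two meta-groups. We determine, up to absolute constants, the worst-case signal needed for strong consistency when the connection and sign probabilities are arbitrary and unknown. The network has $n$ nodes and a known number $K$ of communities of equal size at least three. The lower bounds take $K$ even.

Put $r=K^2/n$ and leave the degrees unrestricted. Communities in the same meta-group need a squared Hellinger separation of order $\log n+r^{3/4}(\log n)^{1/4}$. The sign signal, measured by a cut condition, needs only order $\log n+r^{1/2}(\log n)^{1/2}$. Without the balance constraint, the second requirement rises to the first. Balance therefore lowers the order of the required signal exactly when $K\gg\sqrt{n\log n}$. We also find the rates under a cap on the degrees. The upper bounds are attained by an exhaustive search.

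## 1 Introduction

A community detection method is *strongly consistent* if it labels every node correctly with probability tending to one. In a signed network it can use both the presence and the signs of edges. Structural balance theory (Harary 1953) predicts a global pattern in these signs.

Chen, Tang and Zhu (2026) encode that pattern in the BSBM. They give sufficient conditions for strong consistency of a pseudo-likelihood estimator, in a four-parameter submodel with a fixed number of equal-sized communities. This leaves two questions. How far can such a guarantee be extended over the whole model? And does the balance constraint itself, as opposed to the mere use of signs, reduce the signal needed?

For fixed $K$, existing theory suggests that it does not. Exact recovery is governed by the Chernoff–Hellinger divergence (Abbe and Sandon 2015a), and ignorance of the parameters costs nothing (Abbe and Sandon 2015b; see also Liu, Wang and Yue 2026). Under regularity conditions the same holds for labeled, and hence signed, edges (Yun and Proutiere 2016).

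For growing $K$, optimal rates are known in planted-partition and assortative models (Chen and Xu 2016; Zhang and Zhou 2016). Aalipur and Qin (2026) give a sufficient condition for general directed models whose communities have size at least of order $\sqrt{n\log n}$. The closest work we know is Even, Giraud and Verzelen (2025). For Gaussian biclustering they show that a squared separation of order $1+(K^2/n)^{1/2}$ suffices, up to logarithms. Their noise level is constant, whereas in a network it is unknown and varies between blocks. None of these works studies a balance constraint.

We make three contributions.

1. We prove lower bounds for the BSBM with two different exponents of $K^2/n$: $3/4$ for separation within a meta-group, and $1/2$ for the sign signal. Once $K\gg\sqrt{n\log n}$, signals of order $\log n$ do not suffice over the full model.
2. We match both bounds with a penalized profile likelihood. We assume neither assortativity nor any bound on ratios of probabilities, and the communities may have bounded size.
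3. We show that removing the balance constraint raises the exponent $1/2$ to $3/4$. We also construct models with logarithmic degrees that are unrecoverable, but become recoverable when their sign biases are reoriented to be balanced.

The lower bounds adapt an idea from distribution testing, in which heavy uninformative coordinates hide light informative ones (Batu et al. 2000; Chan et al. 2014). An exponent $3/4$ appears for Hellinger closeness testing in Diakonikolas and Kane (2016). Classifying one node given all the others resembles likelihood-free testing (Gerber and Polyanskiy 2024), although here no labeled nodes are supplied.

Section 2 defines the model classes, Section 3 the estimator, and Section 4 states the results. Section 5 concludes. The proofs are in the Appendix.

## 2 Balanced Stochastic Block Model

Let $n=Km$ with $K\ge2$ and $m\ge3$. Let $\mathcal Z$ be the set of labelings in $[K]^n$ that use each label $m$ times. A *signed SBM* consists of $z\in\mathcal Z$ and symmetric matrices $P,Q\in[0,1]^{K\times K}$. The entries $A_{ij}\in\{-1,0,1\}$, $i<j$, are independent. If $z_i=k$ and $z_j=\ell$, the probabilities of $A_{ij}=1$ and $A_{ij}=-1$ are the two coordinates of
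$$p_{k\ell}=\big(P_{k\ell}Q_{k\ell},\ P_{k\ell}(1-Q_{k\ell})\big).$$
The model is a *BSBM* with meta-groups $\nu\in\{\pm1\}^K$ if
$$Q_{k\ell}=\tfrac12(1+\eta_{k\ell}\nu_k\nu_\ell),\qquad \eta_{k\ell}\in[0,1].\tag{1}$$
It has *degree at most $D$* if $m\sum_\ell P_{k\ell}\le D$ for all $k$.

We use two measures of signal. The *separation* of two communities is
$$H(k,k')=m\sum_{\ell=1}^K\sum_{a=1}^2\big(\sqrt{p_{k\ell,a}}-\sqrt{p_{k'\ell,a}}\big)^2,$$
which is within a constant factor of their Chernoff–Hellinger divergence. The *polarization* is
$$\gamma=\min_{1\le|S|\le n/2}\ \frac1{|S|}\sum_{i\in S,\,j\notin S}P_{z_iz_j}(2Q_{z_iz_j}-1)^2 .$$
A cut condition is natural here, since meta-groups cannot be aligned across a cut that carries no sign bias.

Let $\mathcal B(\Delta,\Gamma,D)$ be the class of BSBMs of degree at most $D$ such that
$$H(k,k')\ge\Delta\ \text{ for all } k\ne k' \text{ with }\nu_k=\nu_{k'},\qquad\text{and}\qquad\gamma\ge\Gamma.\tag{2}$$
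Communities in different meta-groups are then separated automatically.

**Proposition 1.** *In a BSBM, $H(k,k')\ge\gamma/2$ whenever $\nu_k\ne\nu_{k'}$.*

To isolate the effect of balance, we keep all these signal conditions and drop only (1). Let $\mathcal U(\Delta,\Gamma,D)$ be the class of signed SBMs of degree at most $D$ for which some $\nu$ satisfies (2), with $H(k,k')\ge\Gamma/2$ whenever $\nu_k\neq\nu_{k'}$. Thus $\mathcal B\subset\mathcal U$.

For a class $\mathcal C$, write
$$\mathrm{Risk}(\mathcal C)=\inf_{\hat z}\sup_{\mathcal C}\mathbb P(\hat z\ne z),$$
where labelings that differ by a permutation of $[K]$ are identified.

## 3 Penalized Profile Likelihood Estimation

For $y\in\mathcal Z$ and $k\le\ell$, the *block* $(k,\ell)$ is the set of node pairs whose labels under $y$ are $k$ and $\ell$. Its size $N_{k\ell}$ is $m^2$ if $k<\ell$ and $\binom m2$ if $k=\ell$. Let $\hat p_{k\ell}(y)$ be the vector of proportions of positive and negative edges in this block.

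Put $\varepsilon=m^{-2}$, and write $|\cdot|$ for the $\ell_1$ norm. For $u\in\mathbb R_+^2$ and $s=\pm1$, define
$$\phi(v)=(v+\varepsilon)\log(v+\varepsilon),\qquad \psi_s(u)=\frac{\{s(u_2-u_1)\}_+^2}{|u|+\varepsilon},\qquad h_s(u)=\phi(u_1)+\phi(u_2)-\kappa\psi_s(u).$$
The estimator $(\hat z,\hat\nu)$ is any maximizer over $\mathcal Z\times\{\pm1\}^K$ of
$$T(y,\omega)=\sum_{k\le\ell}N_{k\ell}\,h_{\omega_k\omega_\ell}\big(\hat p_{k\ell}(y)\big).\tag{3}$$

With $\kappa=0$, this is a smoothed Poisson form of the profile likelihood of Bickel and Chen (2009). The penalty charges blocks whose majority sign contradicts the proposed meta-groups. It responds to the sign of the only edge in a block, which the unpenalized score does not. The estimator does not use $\Delta$, $\Gamma$ or $D$.

## 4 Strong Consistency and Its Limits

Throughout, let $L=\log n$ and assume $L\le D\le n$. Set
$$r=\frac{K^2}{n},\qquad R=\min(r,D),\qquad \Delta^*=L+r^{1/2}(RL)^{1/4},\qquad \Gamma^*=L+(RL)^{1/2}.$$

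**Theorem 1 (lower bounds).** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$, $K$ even and $0\le\Delta,\Gamma\le cD$.*

*(i) If $\Delta\le c\Delta^*$, then $\mathrm{Risk}(\mathcal B(\Delta,\Gamma,D))\ge0.9$.*

*(ii) If $\Gamma\le c\Gamma^*$, then $\mathrm{Risk}(\mathcal B(\Delta,\Gamma,D))\ge0.9$.*

*(iii) If $\Gamma\le c\Delta^*$, then $\mathrm{Risk}(\mathcal U(\Delta,\Gamma,D))\ge0.9$.*

The proof is in Appendix B. Every model of degree at most $D$ has $H\le2D$ and $\gamma\le D$. So each bound holds even when the other signal has the largest possible order.

The upper bound also holds in terms of a smoothed separation. Define
$$\rho(u,v)=\sum_{a=1}^2\big(\sqrt{u_a+\varepsilon}-\sqrt{v_a+\varepsilon}\big)^2,\qquad J(k,k')=m\sum_\ell\rho(p_{k\ell},p_{k'\ell}).$$

**Theorem 2 (upper bounds).** *There are absolute constants $\kappa_0,C>0$ with the following properties.*

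*(a) For every model in $\mathcal B(C\Delta^*,C\Gamma^*,D)$, estimator (3) with $\kappa=\kappa_0$ recovers the communities and the meta-groups with probability at least $1-1/n$.*

*(b) For every signed SBM of degree at most $D$ with $H(k,k')\ge C\Delta^*$ for all $k\neq k'$, estimator (3) with $\kappa=0$ recovers the communities with probability at least $1-1/n$. This covers $\mathcal U(C\Delta^*,2C\Delta^*,D)$.*

*In both parts, the condition $H(k,k')\ge C\Delta^*$ may be replaced by $J(k,k')\ge C\Gamma^*$.*

The proof is in Appendix A. Taking $D=n$ in the two theorems gives the following.

**Corollary 1.** *For even $K$, unrestricted degrees and large $n$, the minimax signal requirements have the following orders.*

| Class | Separation $\Delta$ | Polarization $\Gamma$ |
|---|---|---|
| Balanced, $\mathcal B$ | $L+r^{3/4}L^{1/4}$ | $L+r^{1/2}L^{1/2}$ |
| Unconstrained, $\mathcal U$ | $L+r^{3/4}L^{1/4}$ | $L+r^{3/4}L^{1/4}$ |

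If $K=O(\sqrt{n\log n})$, all four entries have order $\log n$. For larger $K$, balance saves a factor of order $(r/L)^{1/4}$.

The exponents have the following informal explanation. Uninformative blocks with about one edge each cannot be told apart from informative blocks that happen to contain an edge. They add noise of variance about $R$ to each node's score, so the score needs a mean of order $\sqrt{RL}$. Without balance, a node's edge is useful only if another edge reveals the bias of its block. A signal $\Delta$ spread over all blocks then gives a mean of order $\Delta^2/r$. With balance, the direction of each bias is prescribed, and the mean has order $\Gamma$.

In sparse networks, balance can decide whether recovery is possible at all.

**Corollary 2.** *For every $M>0$ there is $C_M$ such that the following holds for large $n$ and even $K$ with $C_M\sqrt{n\log n}\le K\le n/(C_M\log n)$. There are a vector $\nu$ and a family $\mathcal F$ of signed SBMs, with degree at most $C_M\log n$ and all separations at least $M\log n$, such that:*

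- *$\mathrm{Risk}(\mathcal F)\ge0.9$;*
- *if each $Q_{k\ell}$ is replaced by $(1+|2Q_{k\ell}-1|\nu_k\nu_\ell)/2$, estimator (3) with $\kappa=\kappa_0$ succeeds on every member with probability at least $1-1/n$.*

**Remark 1.** The $K$-community result of Chen, Tang and Zhu asks each of five quantities $S_1,\dots,S_5$ to exceed $C\log n$. In their four-parameter submodel, $H\ge(S_1+S_2)/2$ across meta-groups and $H\ge(S_3+S_4)/2$ within them. This follows by applying $(\sqrt u-\sqrt v)^2\ge(u-v)^2/\{2(u+v)\}$ to columns $k$ and $k'$. By Theorem 2(b), conditions on these two sums suffice for all $K\le\sqrt{n\log n}$. This statement concerns estimator (3), not their algorithm.

**Remark 2.** The rate $\Delta^*$ is also minimax for the minimum separation in ordinary binary SBMs, under the same restrictions. The upper bound is Theorem 2(b) with $Q\equiv1$. The lower bound is proved at the end of Appendix B.

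## 5 Conclusion

For equal-sized communities, logarithmic signal conditions extend to the whole BSBM while $K=O(\sqrt{n\log n})$, and no further. The same point marks where balance starts to lower the order of the minimax requirement.

These are worst-case results, and special submodels can be easier. We have not found sharp constants or treated unequal sizes, and we make no claim that the rates are attainable in polynomial time.

## Appendix A: Proofs of Proposition 1 and Theorem 2

In this appendix, $c$ and $C$ denote positive absolute constants that may change between lines.

### A.1 Preliminaries

*Proof of Proposition 1.* For each $\ell$, the points $\sqrt{p_{k\ell}}$ and $\sqrt{p_{k'\ell}}$ lie on opposite closed sides of the diagonal of $\mathbb R^2$. The squared distance from the first to the diagonal is
$$\tfrac12P_{k\ell}\Big(1-\sqrt{1-\eta_{k\ell}^2}\Big)\ge \tfrac14P_{k\ell}\eta_{k\ell}^2,$$
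and likewise for the second. Taking $S$ to be one node gives $m\sum_\ell P_{k\ell}\eta_{k\ell}^2\ge\gamma$, and the same for $k'$. Summing over $\ell$ proves the claim. ∎

**From $H$ to $J$.** Write $\rho=\rho_1+\rho_2$ for the two summands of $\rho$. With $x=(\sqrt{u_a}-\sqrt{v_a})^2$ and $x'=(\sqrt{u_a}+\sqrt{v_a})^2\ge x$,
$$\rho_a(u,v)\ge\frac{xx'}{2x'+4\varepsilon}\ge\frac{x^2}{2x+4\varepsilon}.$$
Cauchy–Schwarz over the $2K$ terms gives $J\ge H^2/(2H+8r)$.

Both $\Delta^*$ and $(\Delta^*)^2/r$ are at least $\Gamma^*/2$. To check this, treat separately $R\ge L$ and $R<L$, noting that $R=r$ in the second case. Hence $H\ge C\Delta^*$ with $C\ge1$ implies $J\ge C\Gamma^*/32$.

We may therefore assume that the relevant values of $J$, and in part (a) also $\gamma$, are at least $\Lambda=C_0\Gamma^*$ for a large absolute constant $C_0$. We prove (a). The proof of (b) is the same with all terms involving $\psi$ deleted, and with $S=\emptyset$ and $F=0$ below.

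**Elementary bounds.** We have
$$\frac{(u_a-v_a)^2}{4(\varepsilon+u_a\vee v_a)}\le\rho_a(u,v)\le\frac{(u_a-v_a)^2}{\varepsilon+u_a\vee v_a},\qquad \frac{|u-v|^2}{\varepsilon+|u|\vee|v|}\le8\rho(u,v).\tag{4}$$
The function $\psi_s$ is convex. Its partial derivatives are $\pm2\zeta-\zeta^2$, where $\zeta=\{s(u_2-u_1)\}_+/(|u|+\varepsilon)\le1$. Consequently,
$$|\partial_a\psi_s|\le3\zeta,\qquad|\partial_a\partial_{a'}\psi_s(u)|\le\frac8{|u|+\varepsilon},\qquad|\nabla\psi_s(u)-\nabla\psi_s(v)|\le\frac{C|u-v|}{\varepsilon+|u|\vee|v|}.\tag{5}$$
The middle bound holds off the line $u_1=u_2$, across which the gradient is continuous. In particular, $h_s$ is convex for $\kappa\le1/16$.

For a block of size $N$, put $\alpha=N\varepsilon\in[1/3,1]$ and $\Psi_s(x)=Nh_s(x/N)$.

**Notation for a candidate.** Fix $(y,\omega)$. Permute its community labels to minimize $t=\#\{i:y_i\ne z_i\}$. Replace $\omega$ by $-\omega$ if necessary, so that $S=\{i:\omega_{y_i}\neq\nu_{z_i}\}$ has at most $n/2$ elements. Neither operation changes $T$. Put $d=t+|S|$. The candidate is correct exactly when $d=0$.

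For a node pair $e=\{i,j\}$, we use the following notation.

- $\xi_e=(1\{A_{ij}=1\},1\{A_{ij}=-1\})$ has mean $p_e$, and $P_e,\eta_e$ are its true parameters.
- $N_e$ and $N'_e$ are the sizes of its blocks under $z$ and $y$.
- $s_e=\nu_{z_i}\nu_{z_j}$ and $s'_e=\omega_{y_i}\omega_{y_j}$.
- $\bar p_e$ is the average of the true means over its block under $y$.
- $\rho_e=\rho(p_e,\bar p_e)$ and $\lambda_{e,a}=\log\{(\bar p_{e,a}+\varepsilon)/(p_{e,a}+\varepsilon)\}$.

Finally, let
$$G=\sum_e\rho_e,\qquad F=\sum_{e:\,s'_e\ne s_e}P_e\eta_e^2,\qquad Z=\sum_{e,a}p_{e,a}(-\lambda_{e,a}-4)_+.$$
The pairs with $s_e'\neq s_e$ form the cut of $S$, so $F\ge\Lambda|S|$.

### A.2 The expected score

**Lemma 1.** $G+F\ge\Lambda d/32$.

*Proof.* Put $b_i=4\sum_{j\ne i}\rho_{\{i,j\}}+\Lambda1\{i\in S\}$, so that $\sum_ib_i\le8G+F$. Suppose $y_i=y_{i'}$ but $z_i\neq z_{i'}$. We claim that $b_i+b_{i'}\ge\Lambda$.

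If the two nodes are in different true meta-groups, one of them lies in $S$. Otherwise, note that $\{i,j\}$ and $\{i',j\}$ share a block under $y$ for every $j\notin\{i,i'\}$. Since $\sqrt\rho$ is a metric,
$$\tfrac12(b_i+b_{i'})\ge\sum_{j\ne i,i'}\rho(p_{\{i,j\}},p_{\{i',j\}})\ge\frac{m-1}mJ(z_i,z_{i'})\ge\frac\Lambda2.$$
This proves the claim.

Call $i$ *bad* if $b_i\ge\Lambda/2$. There are at most $2(8G+F)/\Lambda$ bad nodes. In each class of $y$, the remaining nodes share one true label. Classes with fewer than $m/2$ bad nodes receive distinct true labels in this way, because every true community has $m$ nodes. Extending this assignment to a permutation shows that $t$ is at most twice the number of bad nodes. Hence $\Lambda d\le32G+5F$. ∎

**Lemma 2.** *If $\kappa=\kappa_0$ is a sufficiently small absolute constant, then*
$$\mathbb E[T(y,\omega)-T(z,\nu)]+Z\le-c(G+F)+4t.$$

*Proof.* Let $f_{N,s}(p)=\mathbb Eh_s(X/N)$, where $X$ counts the two edge types in $N$ independent pairs with mean $p$. Then $\mathbb ET(z,\nu)=\sum_ef_{N_e,s_e}(p_e)$.

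*Step 1: averaging within a block.* Let $\mathsf d_a$ be the unit forward difference in coordinate $a$. The $\phi$ terms contribute to the matrix $(\mathsf d_a\mathsf d_{a'}\Psi_s(x))$ a diagonal matrix with entries at least $1/(x_a+2)$. By (5), the penalty contributes entries of size at most $24\kappa/(1+|x|)$. So this matrix is positive semidefinite for $\kappa\le1/96$.

We now use a two-type version of the comparison of Hoeffding (1956). Within a block of $y$, move the means along $(1-\theta)p_e+\theta\bar p_e$. The derivative of the block's expected score is
$$\frac{1-\theta}N\sum_{e<e'}(p_{e'}-p_e)^\top M_{ee'}(p_{e'}-p_e)\ge0,$$
where $M_{ee'}$ is the expected second-difference matrix at the count with $e$ and $e'$ omitted. Therefore
$$\mathbb ET(y,\omega)\le\sum_ef_{N'_e,s'_e}(\bar p_e).$$

*Step 2: the convexity gap.* Write $B_f(p,\bar p)=f(p)-f(\bar p)-\nabla f(\bar p)\cdot(p-\bar p)$. We claim that
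$$B_{f_{N,s}}(p_e,\bar p_e)\ge c\rho_e+\sum_ap_{e,a}(-\lambda_{e,a}-4)_+.\tag{6}$$

First consider one coordinate, and let $f(v)=\mathbb E\phi(\mathrm{Bin}(N,v)/N)$. By Jensen's inequality,
$$f''(v)\ge(N-1)\,\mathbb E\frac1{\mathrm{Bin}(N-2,v)+2}\ge\frac c{v+\varepsilon}.$$
So $B_f\ge c\rho_a$ by (4).

If $\lambda_{e,a}<-4$, write $v=p_{e,a}$ and $\bar v=\bar p_{e,a}<v$. We have
$$f(v)\ge\phi(v),\qquad f(\bar v)\le\phi(\bar v)+1/N,\qquad f'(\bar v)\le\phi'(\bar v+1/N)\le\phi'(\bar v)+\log4.$$
The middle bound uses $B_\phi(x,\bar v)\le(x-\bar v)^2/(\bar v+\varepsilon)$, and the last uses concavity of $\phi'$. Hence
$$B_f(v,\bar v)\ge(v+\varepsilon)(-\lambda_{e,a}-3)\ge v(-\lambda_{e,a}-4)+\rho_a.$$

Next let $g(p)=\mathbb E\psi_s(X/N)$. Its first derivatives are bounded by $3$, and its second derivatives by
$$24(N-1)\,\mathbb E\frac1{1+\mathrm{Bin}(N-2,|p|)}\le24\min(N,1/|p|)\le\frac C{\varepsilon+|p|}.$$
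Use the second-derivative bound when $|p-\bar p|\le(\varepsilon+|p|\vee|\bar p|)/2$, and the first-derivative bound otherwise. Either way, (4) gives $|B_g(p,\bar p)|\le C\rho(p,\bar p)$. This proves (6) for small $\kappa$.

The linear terms in $B_f$ sum to zero over each block of $y$. Thus
$$\mathbb ET(y,\omega)+Z\le\sum_ef_{N'_e,s'_e}(p_e)-cG.$$

*Step 3: restoring the signs.* Let $X$ count $N$ pairs with mean $p_e$, and put $U=s_e(X_1-X_2)$. Given $|X|=j$, the variable $U$ is a sum of $j$ independent signs with mean $\eta_e\ge0$. Its conditional mean given $|U|$ is $|U|\tanh(|U|\operatorname{artanh}\eta_e)$, which is nondecreasing in $|U|$. Chebyshev's association inequality gives
$$\mathbb E\big[U|U|\,\big|\,|X|=j\big]\ge j^2\eta_e^2.$$
For $\eta_e=1$ this is immediate. Since $j^2/(j+\alpha)\ge j/2$ for integers $j\ge0$,
$$f_{N,-s_e}(p_e)-f_{N,s_e}(p_e)=-\frac\kappa N\,\mathbb E\frac{U|U|}{|X|+\alpha}\le-\frac\kappa2P_e\eta_e^2.$$
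Summing, $\sum_ef_{N'_e,s'_e}(p_e)\le\sum_ef_{N'_e,s_e}(p_e)-\kappa F/2$.

*Step 4: restoring the sizes.* Convexity of $h_s$ and $\psi_s$, together with the bound on $B_\phi$ above, gives $0\le f_{N,s}-h_s\le2/N\le6\varepsilon$. At most $2tm$ pairs have $N_e'\ne N_e$. Replacing $N'_e$ by $N_e$ therefore costs at most $12t/m\le4t$. ∎

### A.3 Fluctuations of one block

Fix a block index $b=(k,\ell)$. Let $B$ and $B'$ be the blocks with this index under $z$ and $y$. They have the same size $N$. Denote their signs by $s,s'$, their counts by $X,X'$, and their mean counts by $\mu,\mu'$. Put
$$\mathcal R_s(x;\mu)=\Psi_s(x)-\Psi_s(\mu)-\nabla\Psi_s(\mu)\cdot(x-\mu),\qquad Y_b=\mathcal R_{s'}(X';\mu')-\mathcal R_s(X;\mu).$$

Call a pair *affected* if it has an endpoint $i$ with $y_i\ne z_i$ or $i\in S$. The blocks $B$ and $B'$ contain the same unaffected pairs. Define
$$v_b=\sum_{e\in B\cup B'\text{ affected}}\min(\varepsilon,P_e)+\sum_{e\in B'}\rho_e.$$
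Since $n\varepsilon=r$ and the degree is at most $D$,
$$\sum_bv_b\le2dR+G.\tag{7}$$

**Lemma 3.** *For $0\le\theta\le c$, we have $\log\mathbb Ee^{\theta(Y_b-\mathbb EY_b)}\le C\theta^2v_b$.*

*Proof.* The left side is at most $\mathbb E[e^{\theta Y_b}-1-\theta Y_b]$. So it suffices to show, for some absolute $c_1>0$, that
$$\mathbb E\big[Y_b^2e^{c_1|Y_b|}\big]\le Cv_b.\tag{8}$$
Write $\|x\|_\mu^2=\sum_ax_a^2/(1+\mu_a)$. We will use the inequality
$$\frac{|x_a-\mu_a|}{\sqrt{1+\mu_a}}\le2\delta+\delta^2,\qquad\text{where }\delta=\big|\sqrt{x_a+\alpha}-\sqrt{\mu_a+\alpha}\big|.\tag{9}$$

*Step 1: an envelope.* For scalars, let $I(x;\mu)=(x+\alpha)\log\frac{x+\alpha}{\mu+\alpha}-x+\mu$. Set
$$\Xi=1+\sum_a\{I(X_a;\mu_a)+I(X'_a;\mu'_a)\}.$$
By the log-sum inequality, $I(x;\mu)\le x\log(x/\mu)-x+\mu$. Chernoff's bound then shows that each of the four terms exceeds $u$ with probability at most $2e^{-u}$. By Hölder's inequality, $\mathbb Ee^{\Xi/8}\le C$.

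Convexity of $h_s$ and $\psi_s$ gives $0\le\mathcal R_s(x;\mu)\le\sum_aI(x_a;\mu_a)$. Also $I(x_a;\mu_a)\ge\delta^2$, with $\delta$ as in (9). Hence
$$|Y_b|\le\Xi,\qquad\|X-\mu\|_\mu+\|X'-\mu'\|_{\mu'}\le C\Xi.$$

Moreover, $|\partial_xI|\le C(1+I)$. Indeed, with $w=(x+\alpha)/(\mu+\alpha)$ we have $\partial_xI=\log w$. For $w\ge e$, we have $I\ge(\log w-1)/3$. For $w\le1/2$, we have $I\ge c(\mu+\alpha)$ and $|\log w|\le3(\mu+\alpha)$. It follows that changing the value of one pair multiplies $\Xi$ by at most a constant.

For small $c_1$, the variable $W=\Xi^4e^{c_1\Xi}$ therefore has bounded second moment, even conditionally on the value of any one pair. If $V$ counts the edges of one type in any set of pairs, then
$$\mathbb E[(V-\mathbb EV)^2W]\le C\,\mathbb EV.\tag{10}$$
For $\mathbb EV\ge1$, this follows from Cauchy–Schwarz and $\mathbb E(V-\mathbb EV)^4\le4(\mathbb EV)^2$. For $\mathbb EV<1$, use $(V-\mathbb EV)^2\le V^2+\mathbb EV$ and
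$$\mathbb E[V^2W]=\sum_ep_{e,a}\,\mathbb E[VW\mid\xi_{e,a}=1]\le C\,\mathbb EV.$$

*Step 2: a gradient bound.* For all $x\in\mathbb R_+^2$,
$$\sqrt{1+\mu_a}\,|\partial_a\Psi_s(x)-\partial_a\Psi_s(\mu)|\le C\big(\|x-\mu\|_\mu+\|x-\mu\|_\mu^2\big).\tag{11}$$
For the penalty, this follows from (5). The remaining term is $\log w$ with $w=(x_a+\alpha)/(\mu_a+\alpha)$. If $w\ge1/2$, use $|\log w|\le2|w-1|$. Otherwise $\|x-\mu\|_\mu^2\ge(1+\mu_a)/36$, while $\sqrt{1+\mu_a}\,|\log w|\le C(1+\mu_a)$.

*Step 3: the affected counts.* Let $V$ and $V'$ be the counts over the affected pairs of $B$ and $B'$. For $e\in B'$, the inequality $p_{e,a}\le2(\bar p_{e,a}+\varepsilon)+2\rho_e$ gives
$$\frac{p_{e,a}}{1+\mu'_a}\le\min(P_e,\,6\varepsilon+2\rho_e).$$
For $e\in B$, we have $p_{e,a}/(1+\mu_a)\le\min(P_e,3\varepsilon)$. Hence
$$u_b:=\sum_a\left(\frac{\mathbb EV_a}{1+\mu_a}+\frac{\mathbb EV'_a}{1+\mu'_a}\right)\le Cv_b.\tag{12}$$
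If at least half of $B$ is unaffected, then $s=s'$ and, by (9),
$$v_b\ge\tfrac N2\rho(\mu/N,\mu'/N)\ge c\min\big(1,\|\mu'-\mu\|_\mu^2\big).\tag{13}$$

*Step 4: nearly equal blocks.* Suppose at least half of $B$ is unaffected and $\|\mu'-\mu\|_\mu\le1$. The norms $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu'}$ then agree up to absolute constants. We have
$$Y_b=\{\mathcal R_s(X';\mu)-\mathcal R_s(X;\mu)\}-\mathcal R_s(\mu';\mu)-\{\nabla\Psi_s(\mu')-\nabla\Psi_s(\mu)\}\cdot(X'-\mu').$$
Apply (11) to each term, and use $X'-X=V'-V$. This gives
$$|Y_b|\le C\Xi^2\big(\|V-\mathbb EV\|_\mu+\|V'-\mathbb EV'\|_{\mu'}+\|\mu'-\mu\|_\mu\big).$$
Now (10), (12) and (13) imply (8).

*Step 5: all other blocks.* By (11), $|Y_b|\le C\Xi^2(\|X-\mu\|_\mu+\|X'-\mu'\|_{\mu'})$. By (10), the left side of (8) is at most
$$C\sum_a\left(\frac{\mu_a}{1+\mu_a}+\frac{\mu'_a}{1+\mu'_a}\right).$$
If at least half of $B$ is unaffected, then $\|\mu'-\mu\|_\mu>1$, and (13) gives $v_b\ge c$, which proves (8).

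Otherwise $\mu_a\le2\mathbb EV_a$, so $\mu_a/(1+\mu_a)\le2u_b$. The unaffected pairs have mean count at most $\min(\mu_a,\mu'_a)$, so
$$\frac{\mu'_a}{1+\mu'_a}\le\frac{\mu_a}{1+\mu_a}+u_b\le3u_b.$$
Then (8) follows from (12). ∎

### A.4 Completion of the proof

Balance gives $\nabla\psi_{s_e}(p_e)=0$. Put $g_e=\nabla\psi_{s'_e}(\bar p_e)$. Expanding each block score at its mean count shows that $T(y,\omega)-T(z,\nu)$ equals its expectation plus
$$\sum_e(\lambda_e-\kappa g_e)\cdot(\xi_e-p_e)+\sum_b(Y_b-\mathbb EY_b).$$
Set $w_{e,a}=\max(\lambda_{e,a},-4)-\kappa g_{e,a}$. Since $\xi_e\ge0$, the first sum is at most $Z+\sum_ew_e\cdot(\xi_e-p_e)$. For large $C_0$, Lemmas 1 and 2 therefore yield
$$T(y,\omega)-T(z,\nu)\le-c(G+F)+\sum_ew_e\cdot(\xi_e-p_e)+\sum_b(Y_b-\mathbb EY_b).\tag{14}$$

**The linear sum.** By (4) and (5), $P_e|g_e|^2\le C(\rho_e+P_e\eta_e^21\{s'_e\neq s_e\})$. For $0\le\theta\le1/2$,
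$$\log\mathbb Ee^{\theta w_e\cdot(\xi_e-p_e)}\le\theta^2\sum_ap_{e,a}w_{e,a}^2e^{(w_{e,a})_+/2}\le C\theta^2\big(\rho_e+P_e|g_e|^2\big).$$
The last step follows from $\rho_a(p_e,\bar p_e)=(p_{e,a}+\varepsilon)(e^{\lambda_{e,a}/2}-1)^2$, on treating $\lambda_{e,a}>1$ and $\lambda_{e,a}\le1$ separately. So the linear sum has log moment generating function at most $C\theta^2(G+F)$.

**The remainders.** We use Finner's (1992) inequality in the following form. If nonnegative functions $f_b$ depend on independent variables, and each variable enters at most two of them, then $\mathbb E\prod_bf_b\le\prod_b(\mathbb Ef_b^2)^{1/2}$.

Each $\xi_e$ enters at most two of the $Y_b$. By Lemma 3 and (7), their centered sum has log moment generating function at most $C\theta^2(G+dR)$ for small $\theta$.

**The union bound.** Combine the two sums by Cauchy–Schwarz. By (14), for $0\le\theta\le c$,
$$\mathbb P\{T(y,\omega)\ge T(z,\nu)\}\le\exp\{-c\theta(G+F)+C\theta^2(G+F+dR)\}.$$
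Take $\theta$ to be a small constant times $\min(1,\Lambda/R)$. By Lemma 1, the right side is at most
$$\exp\{-cd\min(\Lambda,\Lambda^2/R)\}\le n^{-5d}$$
when $C_0$ is large.

There are at most $n^{2t}$ labelings $y$ at distance $t$ from $z$, and $(y,S)$ determines $\omega$. So at most $(d+1)n^{2d}\le n^{3d}$ candidates have a given value of $d$. The failure probability is at most $\sum_{d\ge1}n^{-2d}\le1/n$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 2

Here $c$ is the constant of Theorem 1, chosen small at the end. The constants $c'$ and $C$ are absolute and do not depend on $c$.

### B.1 Twin communities

Let $\tau^*=\Delta^*$ in cases (i) and (iii), and $\tau^*=\Gamma^*$ in case (ii). Put $\tau=c\min(\tau^*,D)$. The classes shrink as $\Delta$ and $\Gamma$ grow. So it suffices to treat $(\Delta,\Gamma)=(\tau,cD)$ in (i), and $(\Delta,\Gamma)=(cD,\tau)$ in (ii) and (iii).

Divide the nodes into $K'=K/2$ known groups of size $2m$. Each group consists of two *twin* communities, marked by $x_i=\pm1$. For $i$ in group $g$ and $j$ in group $h$, let the edge probability be $P_{gh}$. Let the conditional probability of a positive sign be
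$$Q_0+\delta_{gh}x_ix_j,\qquad|\delta_{gh}|\le1/8.$$

In (i), take $Q_0=3/4$ and $\nu\equiv1$, which always gives a BSBM. In (ii) and (iii), take $Q_0=1/2$ and $\nu_{z_i}=x_i$, which gives a BSBM when all $\delta_{gh}\ge0$.

Three facts follow directly from the definitions.

- **(F1)** The twins in group $g$ have $H\ge2m\sum_hP_{gh}\delta_{gh}^2$, counting positive edges alone.
- **(F2)** Communities in groups $g\ne g'$ have $H\ge2m\sum_h(\sqrt{P_{gh}}-\sqrt{P_{g'h}})^2$.
- **(F3)** If each node has at least $0.6n$ partners with $P(2Q-1)^2\ge w$, then $\gamma\ge nw/10$.

We also fix a symmetric binary $K'\times K'$ matrix $E$ whose distinct rows differ in at least $c'K'$ places. For large $K'$, we choose it with zero diagonal, row sums in $[K'/32,K'/8]$, and row distances at least $K'/16$. Independent Bernoulli$(1/16)$ entries above the diagonal achieve this with positive probability, by Chernoff's bound. For bounded $K'$, we use the identity matrix.

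**Reduction to a divergence bound.** Fix $x$ and number the nodes within each twin. For each group and each $u\le m-1$, swap the $u$th nodes of its two twins. This gives $K'(m-1)\ge n/3$ distinct partitions $x'$.

We will draw the parameters from a prior that does not depend on the partition and that lies in the required class with probability at least $1-1/n$. Let $\mathbb P_x$ be the resulting marginal law of $A$. Suppose that for every swap
$$\mathrm{KL}(\mathbb P_{x'}\|\mathbb P_x)\le L/20.\tag{15}$$
Fano's inequality then bounds the minimax risk below by
$$1-\frac{L/20+\log2}{\log(n/3)}-\frac1n,$$
which is at least $0.9$ for large $n$. It remains to construct the prior.

### B.2 The case $R\le800L$

Either $D\le800L$ or $r\le800L$, so $\tau\le CcL$. Take the deterministic parameters
$$P_{gh}=\frac{D(1+E_{gh})}{2n},\qquad\delta_{gh}=\sqrt{5\tau/D}\le\frac18.$$
By (F1) and (F2), twins have $H\ge\tau$ and all other pairs have $H\ge c'D$. By (F3), $\gamma\ge c'D$ in (i), and $\gamma\ge\tau$ in (ii) and (iii). So the model lies in the required class.

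A swap changes the laws of at most $2n$ pairs, each by a divergence of at most $C\tau/n$. Thus (15) holds for small $c$.

### B.3 The case $R>800L$

Now $K\ge\sqrt{nL}$ is large. Moreover,
$$\tau\le2c\,r^{1/2}(RL)^{1/4}\ \text{ in (i) and (iii)},\qquad\tau\le2c(RL)^{1/2}\ \text{ in (ii)}.\tag{16}$$
In particular, $\tau\le2cr$. Set
$$N=4m^2,\qquad q=\frac1N,\qquad\pi=\frac R{200r},\qquad p=\frac{3200\tau}n,\qquad\beta=\frac pq=\frac{12800\,\tau}r.$$
For small $c$, we have $\beta\le1$ and $p\le D/(8n)$.

**The prior.** Call a pair of distinct groups *active* if $E_{gh}=1$ in case (i), and if $E_{gh}=0$ in cases (ii) and (iii). Choose the parameters independently for each unordered pair of groups, as follows.

| Pair of groups | $P_{gh}$ | $\delta_{gh}$ |
|---|---|---|
| $g=h$ | $\min\{1,D/(8m)\}$ | $0$ |
| distinct and inactive | $D/(4n)$ | $0$ |
| active, a *mask* with probability $\pi$ | $q$ | $0$ |
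| active, a *signal* with probability $1-\pi$ | $p$ | $s_{gh}/8$ |

In (ii), $s_{gh}=1$. In (i) and (iii), the $s_{gh}$ are independent uniform signs.

**Membership in the class.** We have $\pi K'=Rm/400\ge6L$. By Chernoff's bound, with probability at least $1-1/n$ every group belongs to at most $2\pi K'\le K'/100$ masks. Assume this event.

The degree is at most $D/4+D/4+\pi r/2\le D$.

Every group belongs to at least $K'/50$ signal pairs. By (F1), twins have $H\ge np/3200=\tau$.

For $g\ne g'$, there are at least $K'/16-2-K'/50\ge K'/30$ indices $h\notin\{g,g'\}$ for which one of $\{g,h\}$ and $\{g',h\}$ is inactive and the other is a signal. By (F2), communities that are not twins have $H\ge c'D$.

In (i), every group belongs to at least $0.6K'$ inactive pairs, so (F3) gives $\gamma\ge D/160$. In (ii) and (iii), every group belongs to at least $0.6K'$ signal pairs, so $\gamma\ge np/160\ge\tau$.

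The model therefore lies in the required class.

**The divergence.** The law $\mathbb P_x$ is a product over pairs of groups. A swap in group $g$ changes only the factors for active pairs $\{g,h\}$. Each such factor concerns $N$ node pairs and has the form $\pi\mathsf M+(1-\pi)\mathsf S_x$. Here $\mathsf M$ is the mask law, and $\mathsf S_x$ is the signal law averaged over $s_{gh}$.

Put $\langle\mathsf S,\mathsf S'\rangle=\sum_A\mathsf S(A)\mathsf S'(A)/\mathsf M(A)$, with associated norm $\|\cdot\|$. Since $\mathrm{KL}\le\chi^2$, each factor contributes at most $\|\mathsf S_x-\mathsf S_{x'}\|^2/\pi$ to (15).

For a single node pair, let $\mathsf F_t$ be the signal law when $s_{gh}x_ix_j=t$. The corresponding one-pair inner product is $\langle\mathsf F_t,\mathsf F_{t'}\rangle=a(1+btt')$, where
$$a=1+\frac{(q-p)^2}{q(1-q)}\le\frac1{1-q},\qquad b=\frac{p^2}{64\,a\,q\,Q_0(1-Q_0)}\le\frac{\beta^2}N.$$
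In particular, $a^N\le4$. Writing $t_e=x_ix_j$ and $t'_e=x'_ix'_j$, we get
$$\langle\mathsf S_x,\mathsf S_{x'}\rangle=a^N\sum_Ib^{|I|}\prod_{e\in I}t_et'_e.$$
In (ii), $I$ ranges over all subsets of the $N$ pairs. In (i) and (iii), averaging over $s_{gh}$ leaves only the subsets of even size.

A swap changes $t_e$ on $4m=N/m$ pairs, and only subsets containing a changed pair contribute to the squared distance. Hence
$$\|\mathsf S_x-\mathsf S_{x'}\|^2\le4a^N\,\frac{Nb}m\sum_j\frac{(Nb)^{j-1}}{(j-1)!},$$
where $j$ ranges over all positive integers in (ii), and over the positive even integers otherwise. The right side is at most $50\beta^2/m$ in (ii), and at most $50\beta^4/m$ in (i) and (iii).

At most $K'$ factors change, and $K'/(\pi m)=100r^2/R$. By (16),
$$\mathrm{KL}(\mathbb P_{x'}\|\mathbb P_x)\le\begin{cases}C\tau^2/R\le 4Cc^2L&\text{in (ii)},\\[2pt] C\tau^4/(r^2R)\le 16Cc^4L&\text{in (i) and (iii)}.\end{cases}$$
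This gives (15) for small $c$ and proves Theorem 1. ∎

### B.4 Corollary 2 and Remark 2

*Proof of Corollary 2.* Take $D=M'L$, where $M'>\max(800,M/c)$ is large. For large $C_M$, the assumptions on $K$ give $R=D$, $\Delta^*\ge D$ and $m\ge D$. Apply the construction of Section B.3 in case (iii), where now $\tau=cD$. Let $\mathcal F$ consist of its models that satisfy the bound on the number of masks. They have all separations at least $cD\ge ML$, and $\mathrm{Risk}(\mathcal F)\ge0.9$.

The stated replacement of $Q$ sets every $s_{gh}$ to $1$. It produces a BSBM with the same polarization, which is at least $cD$. Suppose $k$ lies in group $g$ and $k'$ does not. For $\ell$ in group $g$,
$$p_{k\ell,a}=\frac D{16m},\qquad p_{k'\ell,a}\le\max\Big\{\frac D{4n},q\Big\}\le\frac D{32m}.$$
By (4), $J(k,k')\ge c'D$. Since $\Gamma^*=(1+\sqrt{M'})L$, Theorem 2(a), in its form with $J$, applies once $M'$ is large. ∎

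*Proof of the lower bound in Remark 2.* Delete all negative edges from the constructions for case (i). This gives binary SBMs, and it cannot increase the divergence in (15). Twins still have $H\ge\tau$ by (F1). At each index $h$ used to separate two different groups, the two positive-edge probabilities still differ by a factor of at least $10/7$, and the larger is at least $c'D/n$. So all other pairs still have $H\ge c'D$, and Fano's inequality applies as before. ∎
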